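# Learning the PPA-Game: $T^{4/7}$ Minimax Regret and the Price of Equilibrium Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine how fast decentralized players can learn the Proportional Payoff Allocation Game (PPA-Game) of Xu, Wang, Zhang, Li and Cui. Their main theorem assumes that a pure Nash equilibrium (PNE) exists and that an equilibrium gap $\delta$ is known. It bounds each player's regret by $O(K^2\delta^{-2}\log T+\log^{1+\eta}T)$ for $N$ players, $K$ resources and large $T$. We give an algorithm that does not know $\delta$, together with lower bounds for all $8\le N\le K+2$. The minimax regret for large $T$ is $\tilde\Theta(\lceil K/N\rceil^{1/7}T^{4/7})$, so square-root regret is impossible. For fixed $N$ and $K$, the optimal gap-dependent regret is $\Theta(\delta^{-4/3}\log T)$. If the players must also reach the most efficient PNE, the optimal rate rises to $\Theta(\lceil K/N\rceil\delta^{-2}\log T)$.

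## 1 Introduction

Creators on a recommendation platform choose topics, and those who choose the same topic divide its audience. A creator's share depends on how good her content is compared with that of her rivals. Since the demand for each topic is unknown, creators must learn while they compete.

Xu et al. [1] model this by the PPA-Game, in which the payoff of a resource is split in proportion to weights that depend on both the player and the resource. Their main result [1, Theorem 4.2] concerns games with positive weights that have a PNE. It gives a near-logarithmic bound on each player's regret and on the number of rounds spent away from a most efficient PNE. The algorithm is tuned with the gap $\delta$, and the bound holds only beyond an unspecified horizon. No lower bound is given, and the result says nothing when $\delta=0$.

Known communication techniques [7, 8, 9] suggest how to replace $\log^{1+\eta}T$ by $\log T$. They do not determine the dependence on $\delta$ or the worst-case rate, and both turn out to differ from those of ordinary bandits. The table shows the leading terms for large $T$, with $\kappa=\lceil K/N\rceil$.

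| Goal | Xu et al. [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| Regret, no gap assumed | none | $\kappa^{1/7}T^{4/7}\log^{3/7}T$ | $\kappa^{1/7}T^{4/7}$ |
| Regret, gap $\delta$ | $K^2\delta^{-2}\log T+\log^{1+\eta}T$ | $(K\delta^{-1}+\kappa^{1/3}\delta^{-4/3})\log T$ | $\delta^{-4/3}\log T$ |
| Regret and convergence to a most efficient PNE | $K^2\delta^{-2}\log T+\log^{1+\eta}T$ | $\kappa\delta^{-2}\log T$ | $\kappa\delta^{-2}\log T$ |

Our contributions are the following.

- We construct a family of PPA-Games whose equilibria can be listed by hand and which lie next to games with no PNE.
- We give a decentralized algorithm that uses the existence of a PNE to avoid costly exploration.
- We prove the lower bounds in the table, even for centralized learners that know the weights. In particular, selecting the best equilibrium multiplies the optimal regret by a factor of order $\delta^{-2/3}$.

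Section 2 discusses earlier work. Section 3 analyzes the game, Section 4 presents the algorithm and the bounds, and Section 5 concludes. The proofs are in Appendix A.

## 2 Related Works

**Game-theoretical Analysis for Content Creators.** The model, both metrics and the gap $\delta$ come from [1], whose algorithm builds on Pradelski and Young [5] and Bistritz and Leshem [6]. We know of no later improvement of its bounds. When payoffs are shared equally in expectation, Xu et al. [2] obtain $O(\log T)$ regret. In that case a PNE exists for every payoff vector.

**Proportional Allocation.** The static game also appears as the project game of Bilò et al. [3]. Example A.1 of [1] has no PNE but uses zero weights. Siialov et al. [4] give an example with positive weights. Players 1–4 of our construction follow the pattern of the improvement cycle in [1]. We add two light players who can stop that cycle in two different ways.

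**Multi-player Multi-Armed Bandits.** We take the idea of signaling through collisions from Boursier and Perchet [7], and the idea of transmitting only refinements of earlier estimates from Shi et al. [9]. Such methods give logarithmic welfare regret when colliding players earn nothing [8, 9]. Kiremitci et al. [10] obtain logarithmic welfare regret relative to an optimal equilibrium, using an explicit one-bit channel and non-degeneracy assumptions.

**Regret Rates.** For congestion games, Cui et al. [11] play an equilibrium of an optimistic estimate of the game. Here the optimistic game may have no PNE. Mixed equilibria are no substitute, because the regret of [1] is evaluated at the realized profile. The exponent $4/7$ was found by Lattimore [12] in a specially constructed partial monitoring game. We owe to that example the idea that two tiers of exploration cost produce this exponent. Our changes of measure are standard [13].

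## 3 Proportional Payoff Allocation Game

### 3.1 Game Formulation

There are $N\ge2$ players and $K\ge2$ resources. As in [1, Theorem 4.2], all weights $w_{j,k}$ are positive. Rescaling the weights on a resource does not change the game.

**Definition 3.1 (PPA-Game [1]).** For $\lambda\in[0,1]^K$, the game $\mathcal G(\lambda)$ gives player $j$, at the profile $\pi\in[K]^N$, the payoff
$$U_j^\lambda(\pi)=\lambda_{\pi_j}\frac{w_{j,\pi_j}}{\sum_{i:\pi_i=\pi_j}w_{i,\pi_j}}.$$
A profile is a PNE if no player can strictly raise her payoff by changing only her own resource.

The true payoff vector is $\mu\in(0,1]^K$. Put
$$g_j(\pi)=\max_k U_j^\mu(k,\pi_{-j})-U_j^\mu(\pi),\qquad g(\pi)=\max_j g_j(\pi)\in[0,1].$$
Thus $\pi$ is a PNE of $\mathcal G(\mu)$ exactly when $g(\pi)=0$. A PNE is *most efficient* if it maximizes $\sum_jU_j^\mu$ among PNEs. We write $S(\pi)$ for the set of occupied resources and call $z_\lambda(\pi)=\min_jU_j^\lambda(\pi)$ the *floor* of $\pi$.

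### 3.2 Analysis on Pure Nash Equilibrium

The floor separates occupied resources from empty ones. A version of this observation is used in [1].

**Lemma 3.1.** If $\pi$ is a PNE of $\mathcal G(\lambda)$, then $\lambda_k\ge z_\lambda(\pi)$ for $k\in S(\pi)$ and $\lambda_k\le z_\lambda(\pi)$ for $k\notin S(\pi)$. A PNE of $\mathcal G(\mu)$ is most efficient if and only if it maximizes $|S(\pi)|$ among PNEs.

An equilibrium that occupies more resources can nevertheless have a lower floor. All our lower bounds come from the following instance of this phenomenon.

**Example 3.1.** Let $8\le N\le K+2$ and $m=K-N+3\ge1$. Payoffs are measured in units of $1/250$. There are four *main* resources, each with some *native* players.

| Resource | Payoff | Weights of its native players |
|---|---|---|
| $\mathsf A$ | 200 | $w_1=1,\ w_5=1$ |
| $\mathsf B$ | 180 | $w_1=14,\ w_2=10,\ w_4=12,\ w_7=w_8=1$ |
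| $\mathsf C$ | 77 | $w_2=76,\ w_3=1$ |
| $\mathsf D$ | 205 | $w_3=1,\ w_4=2,\ w_6=2$ |

Every other weight on a main resource is $10^{-5}/N$. All weights equal 1 on the remaining resources, which are:

- $N-8$ *fillers*, each of payoff $20$;
- a resource $\mathsf X$ of payoff $15+x$;
- resources $\mathsf Y_1,\dots,\mathsf Y_m$ of payoffs $12+y_i$.

Here $|x|,|y_i|\le1/4$, and we put $y=\max_iy_i$. We distinguish two types of profile.

- **Type 0.** Players $1,\dots,6$ choose $(\mathsf A,\mathsf B,\mathsf C,\mathsf D,\mathsf A,\mathsf D)$. Players 7 and 8 choose $\mathsf B$. The others occupy the fillers, one each.
- **Type 1.** Players $1,\dots,6$ choose $(\mathsf B,\mathsf C,\mathsf D,\mathsf D,\mathsf A,\mathsf D)$. One of players 7 and 8 chooses $\mathsf B$. The others occupy the fillers and $\mathsf X$, one each.

**Theorem 3.2.** In Example 3.1, the following hold.

1. At a type 0 profile, player 7 or 8 changes her payoff by $x$ by moving to $\mathsf X$. Every other deviation loses at least $1/2$.
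2. At a type 1 profile, the one of players 7 and 8 who is on $\mathsf B$ changes her payoff by $y_i$ by moving to $\mathsf Y_i$. Every other deviation loses at least $1/2$.
3. At any other profile, one of players $1,\dots,8$ can gain at least $1/2$.

**Remark.** A PNE exists if and only if $x\le0$ or $y\le0$. A learner who knows that a PNE exists therefore needs only the sign of $x$. Type 0 profiles reveal nothing about $x$. Type 1 profiles sample $\mathsf X$ at an unknown cost $\max\{y,0\}$ per round, and measuring that cost requires profiles with constant regret.

## 4 Online Learning

### 4.1 Multi-Player Multi-Armed Bandits Framework

We use the model of [1], in which resources are also called arms. In round $t\le T$, arm $k$ yields $X_k(t)\in(0,1]$. These rewards are i.i.d. over rounds with mean $\mu_k$. Player $j$ pulls an arm $\pi_j(t)$ and observes both $X_{\pi_j(t)}(t)$ and her proportional part of it. She therefore observes her *share*, the ratio of the two.

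Each player knows $N$, $K$, $T$ and her own index. She does not know $\mu$ or the weights, and there is no separate communication channel.

### 4.2 Evaluation Metrics

The two metrics of [1] are
$$\mathrm{Reg}_j(T)=\sum_{t=1}^Tg_j(\pi(t)),\qquad \mathrm{NonPNE}(T)=\#\{t\le T:\pi(t)\text{ is not a most efficient PNE}\}.$$
They satisfy $\mathrm{Reg}_j(T)\le\mu_{\max}\mathrm{NonPNE}(T)$, where $\mu_{\max}=\max_k\mu_k$.

### 4.3 Algorithm

The algorithm runs in either a *low-regret mode* or an *efficient mode*. It stops when round $T$ ends. Its parameters are
$$\kappa=\lceil K/N\rceil,\qquad L=\log(2KT^2),\qquad \epsilon=\kappa^{1/7}(L/T)^{3/7},\qquad \rho(b)=(\kappa b^2)^{1/3}.$$

#### 4.3.1 Calibration Phase

For each arm $k$, all players first pull $k$ together. Then, for each $i\in[N]$, everyone except $i$ pulls $k$, while $i$ pulls another arm.

Let $W_k=\sum_iw_{i,k}$. Player $j$ sees the share $s=w_{j,k}/W_k$ and, for $i\ne j$, the share $s_i=w_{j,k}/(W_k-w_{i,k})$. She recovers $w_{i,k}/W_k=1-s/s_i$. After $K(N+1)$ rounds, everyone can therefore evaluate every function $U_i^\lambda$.

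A designated player can now broadcast one bit in one round. She pulls arm 1 or arm 2, while all others pull arm 1. Receiver $j$ checks whether her share equals $w_{j,1}/W_1$ or exceeds it.

#### 4.3.2 Learning and Exploitation Phase

The players maintain a common box $\mathcal B=\prod_k[l_k,h_k]$, initially $[0,1]^K$. Write $\beta_k=h_k-l_k$ and $\beta(S)=\max_{k\in S}\beta_k$. All widths are powers of $1/2$.

**Rule 4.1 (Block on a profile $\pi$ at scale $b$).** Play $\pi$ for $\lceil32L/b^2\rceil$ rounds. For each $k\in S(\pi)$ in order, the lowest-indexed player on $k$ computes the average $\hat\mu_k$ of these samples. While $\beta_k>b/2$, she broadcasts two bits that replace $[l_k,h_k]$ by:

- its left half, if $\hat\mu_k<l_k+3\beta_k/8$;
- its right half, if $\hat\mu_k>l_k+5\beta_k/8$;
- its middle half $[l_k+\beta_k/4,\ l_k+3\beta_k/4]$ otherwise.

Fix $\kappa$ profiles that together occupy all arms. A *sweep* sets $b=\beta([K])$ and runs a block at scale $b$ on each of them.

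Before each decision, every player computes the compact set
$$\mathcal V=\{(\lambda,\pi):\lambda\in\mathcal B,\ \pi\text{ is a PNE of }\mathcal G(\lambda)\}.$$
If $\mathcal V$ is empty, she pulls arm 1 until the end. Otherwise, call the profiles appearing in $\mathcal V$ *candidates*. Let $(\lambda^+,\pi^+)$ maximize and $(\lambda^-,\pi^-)$ minimize $z_\lambda(\pi)$ over $\mathcal V$, with values $z^+$ and $z^-$. Put
$$\Delta=z^+-z^-,\qquad \mathcal A=\bigcup_{\pi\text{ candidate}}S(\pi),\qquad \mathcal H=\{k\in\mathcal A:h_k\ge z^+\}.$$
By Lemma 3.1, $S(\pi^+)\subseteq\mathcal H$. Ties are broken by a common deterministic rule, so all players make the same decisions.

**Rule 4.2 (Choice of the next action).** Execute the first step that applies, recompute the quantities above, and repeat.

0. *Efficient mode only.* Call $\mathcal B$ *settled* if every candidate is a PNE of $\mathcal G(\lambda)$ for all $\lambda\in\mathcal B$. If it is settled, play a candidate with the largest $|S(\pi)|$ until the end. If it is not settled and $\beta([K])>\rho(\epsilon)$, sweep.
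1. If $\beta(\mathcal H)\le\epsilon$, play $\pi^+$ until the end.
2. If $\beta(S(\pi^+))=\beta(\mathcal H)$, run a block on $\pi^+$ at scale $\beta(\mathcal H)$.
3. If $\Delta\le2\beta(\mathcal A)$, run a block at scale $\beta(\mathcal A)$ on a candidate that occupies an arm of this width.
4. If $\beta([K])>\rho(\beta(\mathcal H))$, sweep.
5. Run a block on $\pi^-$ at scale $\beta(\mathcal H)$. We call this block a *probe*.

**Remark.** Since a PNE exists, arms outside $\mathcal H$ have mean at most $z^+$, however rarely they have been sampled. So $\pi^+$ is nearly stable once the arms of $\mathcal H$ are known accurately. But $\pi^+$ may leave some of those arms empty. The candidate with the lowest floor is then used to sample them, and sweeps make it cheap enough to play.

### 4.4 Theoretical Analysis

Following [1], let $\delta$ be the smaller of two quantities: the least loss caused by a unilateral deviation from a PNE, and the least positive value of $g$. It lies in $[0,1]$. All constants hidden in $O(\cdot)$ below are absolute.

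#### 4.4.1 Performance Analysis

**Theorem 4.1.** Suppose that all weights are positive and $\mathcal G(\mu)$ has a PNE. The following hold for every player $j$ and horizon $T$.

(a) In both modes,
$$\mathbb E[\mathrm{Reg}_j(T)]=O\big(KN+\sqrt{KLT}+\kappa^{1/7}L^{3/7}T^{4/7}\big).$$

(b) In the low-regret mode, if $\delta>0$, then
$$\mathbb E[\mathrm{Reg}_j(T)]=O\big(KN+KL\delta^{-1}+\kappa^{1/3}L\delta^{-4/3}\big).$$

(c) In the efficient mode, if $\delta>0$ and $T\ge12\kappa^{3/2}L\delta^{-7/2}$, then
$$\mathbb E[\mathrm{Reg}_j(T)]/\mu_{\max}\le\mathbb E[\mathrm{NonPNE}(T)]=O\big(KN+K\log(4/\delta)+\kappa L\delta^{-2}\big).$$

**Remark.** Part (c) strengthens both conclusions of [1, Theorem 4.2]. It removes the $\log^{1+\eta}T$ term, replaces $K^2$ by $\lceil K/N\rceil$, needs no knowledge of $\delta$, and makes the required horizon explicit. The same algorithm satisfies (a), even when $\delta=0$.

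#### 4.4.2 Lower Bounds

Call a metric *subpolynomial* for an algorithm if its expectation is $o(T^\alpha)$ for all $\alpha>0$, on every instance with positive weights, a PNE and a positive gap.

**Theorem 4.2.** There are absolute constants $c,C>0$ such that the following hold whenever $8\le N\le K+2$. All instances below have positive weights and a PNE. The algorithm may be centralized and may know $T$ and the weights.

(a) If $0<\delta\le c/\sqrt\kappa$ and $T\ge\delta^{-2}$, then for every algorithm some instance with gap $\delta$ satisfies
$$\max_j\mathbb E[\mathrm{Reg}_j(T)]\ge c\min\{\kappa^{1/3}\delta^{-4/3},\ \delta T\}.$$
In particular, for $T\ge C\kappa^{3/2}$ the minimax regret is at least $c\kappa^{1/7}T^{4/7}$.

(b) For $0<\delta\le c$, there is an instance with gap $\delta$ on which every algorithm with subpolynomial regrets satisfies
$$\liminf_{T\to\infty}\frac{\max_j\mathbb E[\mathrm{Reg}_j(T)]}{\log T}\ge c\delta^{-4/3}.$$

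(c) For $0<\delta\le c$, there is an instance with gap $\delta$ on which every algorithm with subpolynomial $\mathrm{NonPNE}$ satisfies
$$\liminf_{T\to\infty}\frac{\mathbb E[\mathrm{NonPNE}(T)]}{\log T}\ge\liminf_{T\to\infty}\frac{\max_j\mathbb E[\mathrm{Reg}_j(T)]}{\log T}\ge c\kappa\delta^{-2}.$$

**Remark.** For $T\ge CK^7L$, parts (a) of the two theorems match up to $O(L^{3/7})$. Parts (b) match in $\delta$ and $T$. The coefficients of $\log T$ in parts (c) match up to an absolute constant.

**Remark.** The exponent $4/7$ is caused by nearby games with no PNE. Suppose instead that the weights admit a PNE for every payoff vector, as they do when each player's weight is the same on all arms [1, Theorem 3.2]. Following the optimism principle of [11], one can always run a block at scale $\beta(S(\pi))$ on a PNE $\pi$ of $\mathcal G(h_1,\dots,h_K)$. Then $g(\pi)\le\beta(S(\pi))$ whenever $\mu\in\mathcal B$. Items (i) and (ii) in Appendix A.3 give regret $O(KN+\min\{KL/\delta,\sqrt{KLT}\})$.

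## 5 Conclusions

Learning a PPA-Game that has a PNE costs $\tilde\Theta(T^{4/7})$ in the worst case and $\Theta(\delta^{-4/3}\log T)$ at gap $\delta$. Reaching the most efficient PNE raises the latter to $\Theta(\delta^{-2}\log T)$.

The results are statistical: a direct implementation solves linear programs for each of the $K^N$ profiles. As in [1], players observe their shares exactly and all follow the algorithm. We leave open efficient computation, the logarithmic factor in the minimax rate, and lower bounds outside $8\le N\le K+2$.

## A Omitted Proofs

### A.1 Proof of Lemma 3.1

A player on $k$ earns at most $\lambda_k$, which gives the first inequality. If $k$ is empty, the poorest player can earn all of $\lambda_k$ by moving there, because her weight is positive. This gives the second inequality.

The welfare $\sum_{k\in S(\pi)}\mu_k$ of a PNE is therefore the sum of the $|S(\pi)|$ largest means. This sum is strictly increasing in $|S(\pi)|$. ∎

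### A.2 Proof of Theorem 3.2

Call a main resource *held* if one of its natives is on it. Non-natives have total weight at most $10^{-5}$. So a non-native earns less than $0.01$ on a held resource, and ignoring non-natives changes a native's payoff by less than $0.01$.

**Part 1.** Players $1,\dots,8$ earn $100,150,77,102.5,100,102.5,15,15$, and the others earn $20$. By moving to their other native resource, players $1,\dots,4$ would earn $2520/26<97$, $76$, $41$ and $90$. Any other move to a main resource earns less than $0.01$. A move to a filler earns $10$, a move to $\mathsf Y_i$ earns at most $12.25$, and a move to $\mathsf X$ earns $15+x$.

**Part 2.** Players $1,\dots,6$ earn $168,77,41,82,200,82$. The one of players 7 and 8 on $\mathsf B$ earns $12$, and all remaining players earn at least $14.75$. By moving to their other native resource, players $1,\dots,4$ would earn $100$, $72$, $1$ and $80$. The other one of players 7 and 8 would earn $11.25$ on $\mathsf B$. Any other move to a main resource earns less than $0.01$. A move to a filler or to $\mathsf X$ earns at most $10$, and a move to $\mathsf Y_i$ earns $12+y_i$.

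**Part 3.** Suppose that none of players $1,\dots,8$ can gain $1/2$. We show that the profile has type 0 or 1. We ignore non-natives when computing natives' payoffs. This is harmless, since every comparison below has margin at least $0.8$.

We first place players $1,\dots,6$.

- $\mathsf D$ is held. Otherwise player 6 earns at most $200$ and could earn $205$.
- $\mathsf A$ is held. Otherwise player 5 earns at most $180$ and could earn $200$.
- $\mathsf B$ is held. Otherwise player 7 earns at most $77$ and could earn $180$.
- Players 5 and 6 are on $\mathsf A$ and $\mathsf D$, respectively. They earn at least $100$ and $82$ there, and at most $77$ elsewhere.
- $\mathsf C$ is held. Otherwise player 3 earns at most $205/3$ and could earn $77$.
- Each of players $1,\dots,4$ is on one of her two native resources. She can secure at least $41$ on one of them, and earns at most $20$ elsewhere.

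For the player under consideration, let $\ell$ be the total weight of the other natives on $\mathsf B$. It is an integer.

- **Player 1** compares $2520/(14+\ell)$ on $\mathsf B$ with $100$ on $\mathsf A$. She is on $\mathsf B$ if and only if $\ell\le11$.
- **Player 2** compares $1800/(10+\ell)$ on $\mathsf B$ with $76$ or $77$ on $\mathsf C$. She is on $\mathsf B$ if and only if $\ell\le13$.
- **Player 3** earns $41$ or $205/3$ on $\mathsf D$. On $\mathsf C$ she earns $1$ with player 2 and $77$ without. She is on $\mathsf C$ if and only if player 2 is on $\mathsf B$.
- **Player 4** earns $2160/(12+\ell)$ on $\mathsf B$. If player 2 is on $\mathsf B$, this is below $99$ while $\mathsf D$ offers $102.5$, so she is on $\mathsf D$. If player 2 is on $\mathsf C$, then $\mathsf D$ offers $82$, and she is on $\mathsf B$ if and only if $\ell\le14$.

Let $s\in\{0,1,2\}$ count those of players 7 and 8 who are on $\mathsf B$.

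*Case 1: player 2 is on $\mathsf B$.* Then player 3 is on $\mathsf C$ and player 4 is on $\mathsf D$. Player 2's condition excludes player 1 from $\mathsf B$. Player 1's condition then gives $10+s\ge12$, so $s=2$. Player 7 earns at most $15$, so no filler is empty. Exactly $N-8$ players remain to occupy the $N-8$ fillers. The profile has type 0.

*Case 2: player 2 is on $\mathsf C$.* Then player 3 is on $\mathsf D$, and the native weight on $\mathsf B$ is at least $14$. So player 1 or player 4 is on $\mathsf B$, and player 1's condition excludes both being there. If it is player 4, then $s=2$. If it is player 1, then player 4's condition gives $s\ge1$.

Either way, one of players 7 and 8 is on $\mathsf B$ and earns at most $180/14<13$. Hence the fillers and $\mathsf X$ are all occupied. These are $N-7$ resources, and only $N-6-s$ players remain. Thus $s=1$, player 1 is on $\mathsf B$, and the profile has type 1. ∎

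### A.3 Proof of Theorem 4.1

Conditionally on the past, a completed block at scale $b$ uses fresh i.i.d. samples. By Hoeffding's inequality, each of its estimates has error above $b/8$ with probability at most $2e^{-L}=1/(KT^2)$. There are at most $T$ blocks, each with at most $K$ estimates. So with probability at least $1-1/T$, every estimate has error at most $b/8$.

The complementary event contributes at most 1 to each expected metric, and we exclude it from now on.

An interval is halved only when $\beta_k\ge b$, so the error is then at most $\beta_k/8$. In each of the three cases of Rule 4.1, the selected half therefore contains $\mu_k$. Thus $\mu\in\mathcal B$ at all times, and every true PNE is a candidate. Since the boxes are nested, $\mathcal A$ shrinks, $z^-$ never decreases, and no $h_k$ increases.

**Lemma A.1.** Every candidate $\pi$ satisfies
$$g(\pi)\le2\beta([K])\qquad\text{and}\qquad g(\pi)\le2\beta(\mathcal A)+\Delta.$$
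Moreover, $g(\pi^+)\le2\beta(\mathcal H)$.

*Proof.* Let $(\lambda,\pi)\in\mathcal V$. Replacing $\lambda$ by $\mu$ changes any payoff on arm $k$ by at most $\beta_k$. Hence player $j$ gains at most $\beta_k+\beta_{\pi_j}$ by moving to $k$. This proves the first bound.

Next, $\mu_k\le z^+$ for every $k\notin\mathcal H$. For $k\in\mathcal A\setminus\mathcal H$, this holds because $h_k<z^+$. For $k\notin\mathcal A$, a true PNE $\pi^*$ leaves $k$ empty, so $\mu_k\le z_\mu(\pi^*)\le z^+$ by Lemma 3.1.

A move to $k\notin\mathcal H$ therefore gains at most $z^+-z_\lambda(\pi)+\beta_{\pi_j}$. Combining the two kinds of move gives
$$g(\pi)\le2\beta(\mathcal H\cup S(\pi))+z^+-z_\lambda(\pi).$$
The other two bounds follow, since $\mathcal H\cup S(\pi)\subseteq\mathcal A$ and $S(\pi^+)\subseteq\mathcal H$. ∎

**Lemma A.2.** Whenever Step 4 or 5 is executed, $\beta(\mathcal H)\ge\max\{\epsilon,\delta/2\}$.

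*Proof.* Put $b=\beta(\mathcal H)$. Step 1 did not apply, so $b>\epsilon$. Step 2 did not apply, so there is an arm $k\in\mathcal H\setminus S(\pi^+)$.

Suppose that $2b<\delta$. Lemma A.1 gives $g(\pi^+)<\delta$, so $\pi^+$ is a true PNE. Its poorest player loses at least $\delta$ by moving to $k$. Therefore
$$z^+-b\le h_k-b\le\mu_k\le z_\mu(\pi^+)-\delta\le z^++b-\delta.$$
This gives $\delta\le2b$, a contradiction. ∎

The next lemma is the reason why probing incurs no extra factor of $N$ or $K$.

**Lemma A.3.** For each $b$, the sum of $g(\pi^-)$ over all probes at scale $b$ is at most $6\rho(b)$.

*Proof.* Number these probes in time order, and let the superscript $(i)$ denote a value at the start of probe $i$. Steps 3 and 4 did not apply, so
$$2\beta(\mathcal A)^{(i)}<\Delta^{(i)},\qquad \beta([K])^{(i)}\le\rho(b).$$
By Lemma A.1, the profile of probe $i$ has $g\le\min\{2\rho(b),2\Delta^{(i)}\}$.

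Suppose that probe $i+1$ occurs. At its start, some $k\in\mathcal H^{(i+1)}\subseteq\mathcal A^{(i)}$ has width $b$. Probe $i$ left $k$ empty, since otherwise the width of $k$ would now be at most $b/2$. Lemma 3.1 thus gives $l_k^{(i)}\le(\lambda_k^-)^{(i)}\le(z^-)^{(i)}$. Consequently,
$$(z^+)^{(i+1)}\le h_k^{(i+1)}\le h_k^{(i)}\le(z^-)^{(i)}+\beta(\mathcal A)^{(i)}\le(z^-)^{(i+1)}+\beta(\mathcal A)^{(i)}.$$
Hence $\Delta^{(i+1)}\le\min\{\rho(b),\Delta^{(i)}/2\}$. The required sum is at most
$$2\rho(b)+2\rho(b)\big(1+\tfrac12+\tfrac14+\cdots\big)=6\rho(b).\qquad∎$$

**Proof of (a) and (b).** Let $\sigma=\max\{\epsilon,\delta/2\}$ in the low-regret mode and $\sigma=\epsilon$ in the efficient mode. Put $M=\kappa^{1/3}L\sigma^{-4/3}$. We bound $\sum_tg(\pi(t))$, which dominates every $\mathrm{Reg}_j(T)$. Apart from broadcasts, a block at scale $b$ lasts at most $33L/b^2$ rounds. Sums over $b$ range over powers of $1/2$.

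*(i) Calibration and broadcasts.* Calibration takes $K(N+1)$ rounds. A completed block has $32L/b^2\le T$, so no width falls below $T^{-1/2}$. Each halving uses two rounds. Broadcasts therefore take at most
$$\min\{T,K\log_2T\}\le\min\{KL,\sqrt{KLT}\}$$
rounds.

*(ii) Steps 2 and 3.* Such a block at scale $b$ has $g\le4b$ by Lemma A.1, and it halves an arm of width exactly $b$. So there are at most $K$ of these blocks at each scale, with total cost at most $132KL/b$.

If $4b<\delta$, their cost is zero. Summing over the remaining scales gives $O(KL/\delta)$. Alternatively, splitting the scales at $b_0=\sqrt{KL/T}$ gives
$$264KL/b_0+4b_0T=O(\sqrt{KLT}).$$

*(iii) Sweeps.* By Step 0 and Lemma A.2, every sweep has scale above $\rho(\sigma)$. Each scale is swept at most once. The cost is at most
$$\sum_{b>\rho(\sigma)}33\kappa L/b^2\le44\kappa L/\rho(\sigma)^2=44M.$$

*(iv) Probes.* By Lemmas A.2 and A.3, the cost is at most
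$$\sum_{b\ge\sigma}6\rho(b)\cdot33L/b^2=198\kappa^{1/3}L\sum_{b\ge\sigma}b^{-4/3}\le330M.$$

*(v) The final profile.* A profile chosen in Step 0 is a true PNE and costs nothing. A profile chosen in Step 1 has $g\le2\epsilon$. If $2\epsilon<\delta$, it also costs nothing. Otherwise $\sigma=\epsilon$, and its cost is at most $2\epsilon T=2M$.

Altogether,
$$\sum_tg(\pi(t))=O\big(KN+\min\{KL/\delta,\sqrt{KLT}\}+M\big),$$
where $KL/\delta=\infty$ if $\delta=0$. Since $\sigma\ge\epsilon$, we have $M\le\kappa^{1/7}L^{3/7}T^{4/7}$, which proves (a). In the low-regret mode $\sigma\ge\delta/2$, which proves (b).

**Proof of (c).** Suppose that $\beta([K])<\delta/2$. By Lemma A.1, every candidate is a true PNE, so each deviation from it loses at least $\delta$ under $\mu$. This loss changes by at most $2\beta([K])<\delta$ within $\mathcal B$. Hence the box is settled.

The condition on $T$ gives $\rho(\epsilon)=\kappa^{3/7}(L/T)^{2/7}<\delta/2$. So until the box is settled, the algorithm only sweeps, and it does so at scales at least $\delta/2$. This takes at most $176\kappa L/\delta^2$ sampling rounds and $2K\log_2(4/\delta)$ broadcast rounds.

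In a settled box, the candidates are exactly the true PNEs. The final profile is therefore most efficient by Lemma 3.1. Adding the calibration rounds completes the proof. ∎

### A.4 Proof of Theorem 4.2

We use Example 3.1 and its units, and put $u=250\delta$. The arms are independent. Rewards on $\mathsf X$ and on the $\mathsf Y_i$ take the values $6$ and $21$, and all other rewards are deterministic.

The probability of the value $21$ always lies in $[1/3,2/3]$. The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. So changing the mean of such an arm by at most $2d$ gives divergence at most $4d^2/50\le d^2/12$ per sample.

By Theorem 3.2, an instance of this family that has a PNE has gap $\min\{|x|,|y|\}$ in these units. Let $T_0$, $T_1$ and $T_2$ count the rounds of type 0, of type 1 and of neither type. Let $n_k$ count the rounds in which arm $k$ is occupied, and put $\mathcal R=\sum_{j\le8}\mathrm{Reg}_j(T)$. Theorem 3.2 gives
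$$\mathcal R\ge\max\{x,0\}\,T_0+\max\{y,0\}\,T_1+T_2/2.\tag{1}$$

Type 0 profiles leave $\mathsf X$ empty, and both types leave every $\mathsf Y_i$ empty. Any profile occupies at most $\min\{N,m\}$ of the $\mathsf Y_i$. Since $\kappa\le m/N+2\le3m/\min\{N,m\}$, we obtain
$$n_{\mathsf X}\le T_1+T_2,\qquad n_{\mathsf Y_i}\le T_2,\qquad\frac1m\sum_in_{\mathsf Y_i}\le\frac{3T_2}{\kappa}.\tag{2}$$
It suffices to bound $\mathbb E\mathcal R$ from below, because some player bears at least one eighth of it.

For $u\le v\le1/4$, define the following instances. Each has a PNE and gap $u$.

- $P$ has $x=u$ and $y_i=-u$ for all $i$.
- $Q_i$ has $x=-u$, $y_i=v$, and $y_{i'}=-u$ for $i'\ne i$.

By (1), $\mathcal R\ge uT_0$ under $P$, and $\mathcal R\ge v(T_1+T_2)$ under $Q_i$.

**Proof of (a).** Take $v=(\kappa u^2)^{1/3}$, which lies in $[u,1/4]$ when $c$ is small. Then
$$\kappa/v^2=v/u^2=\kappa^{1/3}u^{-4/3}.$$
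If $\mathbb E_P\mathcal R\ge\kappa/v^2$, we are done. Otherwise (1) and (2) give an index $i$ with $\mathbb E_Pn_{\mathsf Y_i}\le6/v^2$.

Let $n=\lceil u^{-2}\rceil$, so that $n\le2u^{-2}\le T/2$, and let $\mathcal E=\{T_1+T_2\ge n\}$. Consider the modified algorithm that switches permanently to a type 0 profile once $n$ rounds not of type 0 have occurred. In every instance, the modification preserves the probability of $\mathcal E$, does not increase $n_{\mathsf Y_i}$, and forces $n_{\mathsf X}\le n$.

By Lemma A.4, the divergence between its laws under $P$ and $Q_i$ is at most
$$\frac{nu^2}{12}+\frac6{v^2}\cdot\frac{v^2}{12}<1.$$
Hence $P(\mathcal E^c)+Q_i(\mathcal E)\ge1/(2e)$, and this also holds for the original algorithm.

For the original algorithm, $\mathcal R\ge uT/2$ on $\mathcal E^c$ under $P$, and $\mathcal R\ge v/u^2$ on $\mathcal E$ under $Q_i$. Therefore
$$\mathbb E_P\mathcal R+\mathbb E_{Q_i}\mathcal R\ge\frac1{2e}\min\{uT/2,\ \kappa^{1/3}u^{-4/3}\}.$$
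This proves the first claim. For the second, take $\delta=\kappa^{1/7}T^{-3/7}$. Then $T\ge\delta^{-2}$, and $\delta\le c/\sqrt\kappa$ whenever $T\ge c^{-7/3}\kappa^{3/2}$.

**Proof of (b).** Take $v=u^{2/3}$ and $\mathcal E=\{T_0\ge T/2\}$. By Markov's inequality and subpolynomial regret,
$$P(\mathcal E)+Q_1(\mathcal E^c)\le\frac{2\,\mathbb E_P\mathcal R}{uT}+\frac{2\,\mathbb E_{Q_1}\mathcal R}{vT}=o(T^{\alpha-1})$$
for all $\alpha>0$. Lemma A.4, together with (1) and (2), gives
$$(1-o(1))\log T\le\mathrm{KL}(Q_1,P)\le\frac{u^2\,\mathbb E_{Q_1}[T_1+T_2]+v^2\,\mathbb E_{Q_1}T_2}{12}\le\frac{u^2/v+2v^2}{12}\,\mathbb E_{Q_1}\mathcal R.$$
The last coefficient equals $u^{4/3}/4$. So $Q_1$ is the required instance.

**Proof of (c).** Let $P'$ have $x=-1/4$ and $y_i=-u$ for all $i$. Obtain $Q_i'$ from it by changing $y_i$ to $u$. These instances have gap $u$.

By Theorem 3.2 and Lemma 3.1, the most efficient PNEs have type 1 under $P'$ and type 0 under $Q_i'$. For $\mathcal E=\{T_1\ge T/2\}$, subpolynomial $\mathrm{NonPNE}$ therefore implies
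$$P'(\mathcal E^c)+Q_i'(\mathcal E)=o(T^{\alpha-1})\quad\text{for all }\alpha>0.$$
Lemma A.4 gives $\mathbb E_{P'}n_{\mathsf Y_i}\ge(12-o(1))u^{-2}\log T$ for every $i$. By (1) and (2),
$$\mathbb E_{P'}\mathcal R\ge\tfrac12\mathbb E_{P'}T_2\ge(2-o(1))\,\kappa u^{-2}\log T.$$
In the original units $\mathrm{Reg}_j\le\mathrm{NonPNE}$, which gives the remaining inequality. ∎

### A.5 Important Lemmas

**Lemma A.4 (Change of measure).** Consider two instances with the same weights and independent arms, with reward laws $(\xi_k)$ and $(\xi_k')$. Let $P$ and $Q$ be the laws of the history of one algorithm that observes a sample from each occupied arm in each round. Then, for every event $\mathcal E$ determined by the history,
$$\mathrm{KL}(P,Q)=\sum_k\mathbb E_P[n_k]\,\mathrm{KL}(\xi_k,\xi_k'),\qquad P(\mathcal E)+Q(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.$$

The identity is the chain rule for relative entropy, as in [13, Lemma 15.1], with round $t$ contributing $\sum_{k\in S(\pi(t))}\mathrm{KL}(\xi_k,\xi_k')$. The inequality is the Bretagnolle–Huber inequality [13, Theorem 14.2].
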